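# HoldG: Minimax-Optimal Deterministic Policy Gradients Without Exploration in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy-gradient methods perturb their actions because on-policy data appear to say nothing about other actions. We show that for controlled diffusions the perturbations can be dropped. A digital controller holds each action while the state moves, and the resulting mismatch is enough to estimate its policy gradient. For smooth nonparametric dynamics and a fixed update interval, the minimax mean-squared error from on-policy paths of expected total duration $T$ has order $1/T$ for one action coordinate, $\log\log T/T$ for two, and $\log T/T$ for three or more. We find the exact constants in the last two cases. Exploration can save at most these logarithms. In contrast, a learner that observes only at update times can be polynomially slower however it explores. We also give a model-free estimator that attains the minimax rate $T^{-2/3}$ for the continuous-feedback gradient without perturbing any action.

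## 1 Introduction

A deterministic actor is improved by estimating how the return responds to a change of action (Silver et al., 2014). Its own transitions contain one action per state, so it is normally trained with added noise. Continuous-time methods keep this practice (Cheng et al., 2025; Bo et al., 2026). On a physical system, collecting gradient data then means disturbing a controller that is in service.

The AdvG paper (Anonymous, 2026) determines what such data can achieve. Its algorithm holds each action over a cell of length $h$, adds a perturbation of variance $\sigma_e^2$, and pairs the perturbation with the temporal-difference residual of that cell. With exact critic features, its gradient estimator has squared error of order $(T\sigma_e^2)^{-1}+\sigma_e^4+h^2$, and the resulting rate $T^{-2/3}$ is minimax.

This rate is reached at $\sigma_e^2\asymp h\asymp T^{-1/3}$. During one cell the state moves by about $\sqrt h$, so the held action already differs from the currently prescribed one by as much as the injected noise. We therefore ask two questions. *Can holding an action replace perturbing it? If so, how much accuracy is lost by never exploring?*

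**The overlap challenge.** For linear plants, sampling the output faster than the input is known to restore closed-loop identifiability (Sun et al., 2001; Sun & Sano, 2009). A nonparametric model allows no extrapolation across actions, so the gradient must be recovered from state–action pairs that are actually visited. Their deviation from the policy is produced by the noise that also moves the state, and it is not independent of the state as an injected perturbation would be.

**The sharpness challenge.** The deviation restarts from zero at every update. Its occupation density therefore has the singularity of a Brownian Green function. Whether a parametric rate is possible depends on the Fisher information of that density, which is at the boundary of being finite.

**Approach and contributions.** We introduce HoldG, which pairs residuals with the *hold error*, the held action minus the action prescribed at the current state. We prove three results.

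**Sharp rates without exploration.** For the gradient of the controller as implemented, the on-policy minimax risk has order $1/T$, $\log\log T/T$ or $\log T/T$ in action dimension $1$, $2$ or at least $3$. In dimension at least two, HoldG attains the exact local minimax constant (Theorems 4.2 and 5.1). No critic features are assumed.

**Observation versus exploration.** No learner improves on $1/T$. For a linear policy, every learner that observes only at update times is polynomially slower than HoldG, even with adaptive exploration (Theorem 5.2).

**A model-free estimator.** With exact features and unknown action-dependent noise, the hold error gives squared error $O((Th)^{-1}+h^2)$ for the continuous-feedback gradient. This recovers AdvG's minimax rate with $\sigma_e=0$ (Theorem 6.1).

## 2 Problem Formulation

**Control objective.** Fix an update interval $h>0$ and a discount rate $\beta>0$, and put $\gamma=e^{-\beta h}$. The state $X_t\in\mathbb R^d$ and action $A_t\in\mathbb R^m$ satisfy

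$$dX_t=b(X_t,A_t)\,dt+dW_t,\qquad X_0\sim\nu,\qquad A_t=\mu_\phi(Y_t),\qquad Y_t=X_{t-\tau_t},\tag{1}$$

where $\tau_t=t-h\lfloor t/h\rfloor$ is the age of the held action. The return is

$$J_h(\phi)=\mathbb E\int_0^\infty e^{-\beta t}r(X_t,A_t)\,dt .$$

The model $F=(b,r)$ is unknown. We treat one gradient coordinate at a time, so we take $\mu_\phi=\mu+\phi\psi$ and estimate $\vartheta(F)=J_h'(0)$.

**Assumption 2.1.** Fix an integer $s\ge5d+3$.

1. The model lies in $\mathfrak F=\{F:\|F\|_{C^s}\le K\}$, where the norm bounds all partial derivatives of orders $0,\dots,s$.
2. The policy $\mu$ has bounded derivatives of orders $1,\dots,s+1$, and $\Gamma(x):=\partial\mu(x)\partial\mu(x)^\top\succeq cI$. The direction $\psi$ has bounded derivatives of orders one and two.
3. The known reset law has a $C^1$ density with $\nu+|\nabla\nu|\le Ce^{-|x|^2/C}$.

The condition on $\Gamma$ says that every action direction responds to the state, and it forces $m\le d$. It covers all gain and offset derivatives of an affine policy whose gain has full row rank.

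**Values and occupation measures.** Let $v(\tau,x,a)$ be the return from state $x$ when $a$ is held for the remaining time $h-\tau$ and the controller is followed afterwards. Write $Q=v(0,\cdot,\cdot)$ and $V(x)=Q(x,\mu_\phi(x))$. Let $\rho$ be the density of $\sum_{k\ge0}\gamma^k\operatorname{Law}(X_{kh})$, and let $\pi=\int_0^\infty e^{-\beta t}\operatorname{Law}(X_t,A_t)\,dt$. A subscript $F$ indicates the model. Superscripts $b$ and $r$ denote the drift and reward blocks of a vector in $\mathbb R^{d+1}$.

**On-policy data.** The learner observes the state path and reward rate along $n=\lfloor\beta T\rfloor$ independent episodes of (1) at $\phi=0$. Each episode has an independent duration $\zeta\sim\operatorname{Exp}(\beta)$, so the expected total duration is at most $T$. No action is ever altered.

## 3 HoldG: Pairing Residuals with the Hold Error

**The normalized hold error.** Set

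$$w(x,a)=\Gamma(x)^{-1/2}\{a-\mu(x)\}.$$

Just after an update, $w(X_t,A_t)$ behaves like a standard Brownian motion started at zero. Write $k_\tau$ for the $N(0,\tau I)$ density in the dimension of its argument, and define

$$G(w)=\int_0^hk_\tau(w)\,d\tau,\qquad B(x)=\begin{pmatrix}\nabla_xQ(x,\mu(x))\\1\end{pmatrix}\psi(x)^\top\Gamma(x)^{-1/2}.$$

AdvG weights a residual by $U/\sigma_e^2$, the negative score of its Gaussian perturbation $U$. Our counterpart is $-\nabla G/G$.

**The weight.** Theorem 4.1 supplies a radius $w_0$, the density $\pi(x,w)$ of $\pi$ in the coordinates $(x,w)$, and a regular term $\alpha^{\rm reg}$. Define $\nabla^\varepsilon G$ to be zero for $|w|\ge w_0$ and $\nabla G$ for $\varepsilon\le|w|<w_0$. On $\{|w|<\varepsilon\}$, let it be the $L^2(dw)$ projection of $\nabla G$ onto polynomials of degree less than $s$. Put

$$\tilde\alpha_F=\alpha^{\rm reg}-\frac{\rho(x)B(x)\nabla^\varepsilon G(w)}{\pi(x,w)},\qquad \alpha_F=\tilde\alpha_F\mathbf 1\{|\tilde\alpha_F|\le\varepsilon^{-2}\}.\tag{2}$$

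For a function $u(x,a)$ we abbreviate $u_t=u(X_t,A_t)$. The observed increments are $d\bar X_t=(dX_t,r_t\,dt)$.

**Algorithm 1 (HoldG).** Set $n_0=\lceil n/\log n\rceil$ and $\varepsilon=n^{-1/(2s+2)}$. Let $\mathcal N\subset\mathfrak F$ be the finite net of Lemma C.3.

1. On the first $n_0$ episodes, choose $\hat F$ to minimize the average of $\int_0^\zeta(|F'_t|^2dt-2F'_t\cdot d\bar X_t)$ over $F'\in\mathcal N$.
2. Compute $\vartheta(\hat F)$ and $\alpha=\alpha_{\hat F}$ in the fitted model.
3. Using the remaining episodes, return
$$\hat\vartheta=\vartheta(\hat F)+\frac1{n-n_0}\sum_{i>n_0}\Big[\int_0^{\zeta}\alpha_t\cdot(d\bar X_t-\hat F_t\,dt)\Big]_i .$$

## 4 Risk Analysis

Let $\Lambda_F[\delta]$ be the derivative of $\vartheta$ at $F$ in direction $\delta$, given explicitly in (10). It involves $\partial_a\delta$. The first theorem removes this derivative and isolates the only singular term.

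**Theorem 4.1 (Structure of the gradient).** *Under Assumption 2.1, there is $w_0>0$ such that the following hold uniformly over $F\in\mathfrak F$.*

*(a) For $0<|w|<w_0$, the ratio $\pi(x,w)/\{\rho(x)G(w)\}$ is bounded above and away from zero. If $m\ge2$, it tends to one as $w\to0$, uniformly in $x$.*

*(b) There is a function $\alpha^{\rm reg}$, bounded in $L^q(\pi)$ for every finite $q$, such that for every $\delta$ with finite $C^1$ norm,*

$$\Lambda_F[\delta]=-\int\!\!\int_{|w|<w_0}\rho(x)\,\delta\cdot B(x)\nabla G(w)\,dw\,dx+\int\alpha^{\rm reg}\cdot\delta\,d\pi.\tag{3}$$

The difficulty of the problem is therefore measured by

$$I(\varepsilon)=\int_{\varepsilon<|w|<w_0}\frac{(\partial_1G)^2}{G}\,dw.$$

For $m=1$, $|G'|\le1$ and $I$ is bounded. For $m=2$, $G$ equals $2|\mathbb S^1|^{-1}\log(1/|w|)$ plus a smooth function. For $m\ge3$, it equals $2\{(m-2)|\mathbb S^{m-1}|\}^{-1}|w|^{2-m}$ plus a smooth function. Polar coordinates give

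$$I(\varepsilon)\sim\log\log\frac1\varepsilon\quad(m=2),\qquad I(\varepsilon)\sim\frac{2(m-2)}m\log\frac1\varepsilon\quad(m\ge3).\tag{4}$$

Accordingly, define

$$\ell_m(T)=\begin{cases}1,&m=1,\\ \log\log T,&m=2,\\ \dfrac{m-2}{m(s+1)}\log T,&m\ge3,\end{cases}\qquad \mathcal V(F)=\int|\nabla_xQ(x,\mu(x))|^2\,\psi^\top\Gamma^{-1}\psi\;\rho\,dx.$$

**Theorem 4.2 (Risk of HoldG).** *Under Assumption 2.1, for all sufficiently large $T$,*

$$\sup_{F\in\mathfrak F}\mathbb E_F(\hat\vartheta-\vartheta(F))^2\le C\,\frac{\ell_m(T)}T.$$

*If $m\ge2$, then uniformly over $F\in\mathfrak F$,*

$$\mathbb E_F(\hat\vartheta-\vartheta(F))^2\le\{\mathcal V(F)+o(1)\}\frac{\ell_m(T)}{\beta T}.\tag{5}$$

The mass of $\rho$ is about $1/(\beta h)$ for small $h$. Thus $h\Gamma$ occupies the place of the exploration variance in AdvG's bound. The proofs are in Appendices B and C.

## 5 Minimax Optimality and the Value of Exploration

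In this section $\psi\not\equiv0$.

**Theorem 5.1 (On-policy minimax risk).** *Under Assumption 2.1, the minimax mean-squared error over $\mathfrak F$ from on-policy data has order $\ell_m(T)/T$. If $m\ge2$, then for every $F$ with $\|F\|_{C^s}<K$ and every $\eta>0$,*

$$\liminf_{T\to\infty}\frac{\beta T}{\ell_m(T)}\inf_{\tilde\vartheta}\ \sup_{F'\in\mathfrak F:\,\|F'-F\|_{C^s}\le\eta}\mathbb E_{F'}(\tilde\vartheta-\vartheta(F'))^2\ge\mathcal V(F).\tag{6}$$

*In that case the minimax risk is asymptotic to $(\sup_{\mathfrak F}\mathcal V)\,\ell_m(T)/(\beta T)$, and the supremum is positive.*

An *active learner* may choose actions, resets and stopping times adaptively, with expected total duration at most $T$ in every model. An *update-time learner* is an active learner that holds each action for time $h$ and sees the state and reward rate only at cell endpoints. AdvG collects its data in this way.

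**Theorem 5.2 (Observation versus exploration).** *Under Assumption 2.1, the following hold for all sufficiently large $T$.*

*(a) Every active learner has worst-case mean-squared error at least $c/T$ over $\mathfrak F$, even with continuous observation.*

*(b) If $\mu(x)=(x_1,\dots,x_m)$ and $\psi=(1,0,\dots,0)$, every update-time learner has worst-case mean-squared error at least $cT^{-1+1/(2s+3)}$.*

For scalar actions, exploration therefore saves at most a constant factor. In the setting of (b), observing between updates gives a better exponent than any exploration rule can give without it.

These rates are consistent with the $T^{-2/3}$ lower bound of Anonymous (2026). That bound concerns continuous feedback, whose occupation measure lies on the graph of the policy. Holding the action spreads the measure off the graph and turns the gradient into an average derivative.

**Corollary 5.3 (Optimization without exploration).** *Let $\mu_\phi=\mu_0+\sum_j\phi_j\psi_j$ satisfy Assumption 2.1 uniformly over a compact convex set $\Phi$. Suppose, with known constants, that $\nabla J_h$ is Lipschitz and that its projected gradient mapping $\mathcal G$, at a fixed step size, satisfies $|\mathcal G(\phi)|^2\ge c\{\max_\Phi J_h-J_h(\phi)\}$. Then projected ascent, running only its current controller, has expected return loss $O(\ell_m(T)/T)$.*

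The proofs are in Appendix D.

## 6 A Model-Free Estimator for Continuous Feedback

We now return to the target and dynamics of AdvG. The noise in (1) becomes $\sigma(X_t,A_t)dW_t$ with $\sigma$ unknown, and $\mathcal L^a$ denotes the generator. Let $J$ and $V^0$ be the return and value under continuous feedback, and set $\dot V^0=\partial_\phi V^0$. The advantage rate is $q=r+\mathcal L^aV^0-\beta V^0$, with slope $g(x)=\nabla_aq(x,\mu(x))$.

**Assumption 6.1** (replacing Assumption 2.1)**.** The following hold with known bounds, uniformly over the model class and small $h$.

1. The functions $b,\sigma,\mu$ are Lipschitz. Together with $r,\psi,V^0,\dot V^0$ and known features $f,\mathsf C$, they are $C^3$ with polynomially growing derivatives. Moreover $(\beta-\mathcal L^\mu)V^0=r(\cdot,\mu)$, $(\beta-\mathcal L^\mu)\dot V^0=\psi\cdot g$, and $J'(0)=\int\dot V^0d\nu$.
2. Under the held policy, every moment of $X_t$ is bounded uniformly in $t$.
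3. The features are exact: $V^0=\theta_*^\top f$ and $g=\mathsf C^\top\omega_*$, with bounded coefficients.
4. With $\Gamma_\sigma=\partial\mu\,\sigma\sigma^\top\partial\mu^\top$ evaluated at $(x,\mu(x))$, both $\int ff^\top d\pi$ and $\int\mathsf C\Gamma_\sigma\mathsf C^\top d\pi$ are at least $cI$.

This asks for somewhat more smoothness and moments than AdvG does. The substantive change is the factor $\Gamma_\sigma$ in the coverage condition.

**Algorithm 2.** Put $U_t=A_t-\mu(X_t)$ and $z=(\theta,\sqrt h\,\omega)$. Over $n=\lfloor\beta T/2\rfloor$ on-policy episodes, average

$$\int_0^\zeta\begin{pmatrix}f(X_t)\\h^{-1/2}\mathsf C(X_t)U_t\end{pmatrix}\Big[\{\beta\theta^\top f(X_t)+\omega^\top\mathsf C(X_t)U_t-r_t\}dt-\theta^\top df(X_t)\Big]\tag{7}$$

to obtain $\bar{\mathsf A}z-\bar{\mathsf b}$. Solve $\bar{\mathsf A}\hat z=\bar{\mathsf b}$ if the least singular value of $\bar{\mathsf A}$ is at least the constant $c_0$ of Appendix E, and set $\hat z=0$ otherwise. Return $\hat L\hat\omega$, where $\hat L$ averages $\int_0^\zeta\psi(X_t)^\top\mathsf C(X_t)^\top dt$ over $n$ further episodes.

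**Theorem 6.1 (The $T^{-2/3}$ rate without exploration).** *Under Assumption 6.1, for small $h$ and large $T$,*

$$\mathbb E(\hat L\hat\omega-J'(0))^2\le C\Big\{\frac1{Th}+h^2\Big\}.$$

*The choice $h=T^{-1/3}$ gives $O(T^{-2/3})$. There is a class satisfying the assumption on which every active learner has worst-case error at least $cT^{-2/3}$.*

The proof is in Appendix E.

## 7 Conclusion

A deterministic controller that holds its actions generates the data needed to estimate its own gradient. Compared with arbitrary exploration, the loss is a factor of order $1$, $\log\log T$ or $\log T$, according to the action dimension.

Both estimators use continuously observed paths. The sharp results also assume known additive noise and bounded coefficients, and the condition $s\ge5d+3$ is not optimized. Algorithm 1 searches a large net, so its guarantee is statistical and not computational. We do not identify the constant for $m=1$ or claim that the exponent in Theorem 5.2(b) is sharp.

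## A Regularity and Expansion of the Gradient

Constants $c,C$ may change from line to line. In Appendices A–C they depend only on $h,\beta$, the dimensions, the bounds in Assumption 2.1, and any moment exponent in use.

Since the drift is bounded, $\sup_{t\le\zeta}|X_t|$ has a finite exponential moment, and $X_\zeta-Y_\zeta$ has exponential moments of every order. For a process $u$ independent of $\zeta$, Fubini and Cauchy–Schwarz give

$$\mathbb E\int_0^\zeta u_t\,dt=\beta^{-1}\mathbb Eu_\zeta,\qquad \mathbb E\Big(\int_0^\zeta u_t\,dt\Big)^2\le\beta^{-1}\mathbb E[(\zeta+\beta^{-1})u_\zeta^2].\tag{8}$$

Write $\dot u_t=\partial_au(X_t,A_t)\psi(Y_t)$ and $S_t=\int_0^t\dot b_{t'}\cdot dW_{t'}$. Differentiating the Girsanov density gives $\partial_\phi\mathbb EZ=\mathbb E[\partial_\phi Z+ZS_t]$ for functionals $Z$ of the path up to time $t$. In each use below, the right side grows polynomially in $t$, locally uniformly in $\phi$. We may therefore differentiate under $\int e^{-\beta t}dt$.

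**Lemma A.1 (Transition density).** *With $a$ held and $0<\tau\le h$, the transition density is $p^a_\tau(y,x)=k_\tau(x-y)H(\tau,y,x,a)$, where*

$$H\ge ce^{-C|x-y|},\qquad |\partial^j_{(y,x,a)}H|\le Ce^{C|x-y|}\ \ (j\le2),\qquad |H(\tau,x,x,a)-1|\le C\sqrt\tau.$$

*Proof.* Let $W^\circ$ be a Brownian bridge from $0$ to $0$ on $[0,\tau]$, and put $\xi_t=y+t(x-y)/\tau+W^\circ_t$. Conditioning the Girsanov density on the endpoint gives

$$H=\mathbb Ee^{\mathcal I},\qquad\mathcal I=\int_0^\tau b(\xi_t,a)\cdot d\xi_t-\frac12\int_0^\tau|b(\xi_t,a)|^2dt.$$

The bridge is a Brownian motion plus a drift of total variation $\int_0^\tau|W^\circ_t|(\tau-t)^{-1}dt=\sqrt\tau Z$. Minkowski's inequality gives $\|Z\|_{L^q}\le C\sqrt q$, so $Z$ is sub-Gaussian.

Hence $\mathcal I$ is a Brownian integral with bounded integrand, plus a term bounded by $C(|x-y|+\tau+\sqrt\tau Z)$. Its first three derivatives in $(y,x,a)$ have the same form, with a constant added to the bound. Jensen's inequality gives the lower bound, and Hölder's inequality gives the others. □

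Define the costate $\lambda(\tau,x,a)=(\nabla_xv(\tau,x,a),1)$.

**Lemma A.2 (Costate and update density).** *The function $Q$ is bounded in $C^2$, and*

$$|\lambda|+|\partial_a\lambda|\le C,\qquad|\lambda(\tau,\cdot)-\lambda(0,\cdot)|\le C\sqrt\tau,\qquad|\partial_\phi\lambda|\le C(1+|x|).$$

*Moreover $\rho(x)\ge ce^{-C|x|}$ and $|\nabla\rho|\le C\rho$.*

*Proof.* With $a$ held,

$$v(\tau,x,a)=\mathbb E_x^a\Big[\int_0^{h-\tau}e^{-\beta t}r(X_t,a)dt+e^{-\beta(h-\tau)}V(X_{h-\tau})\Big].\tag{9}$$

The noise is additive, so the first two derivatives of the flow in $(x,a)$ are bounded and Lipschitz in time on $[0,h]$. At $\tau=0$, this bounds the first term of (9) in $C^2$. Lemma A.1 and boundedness of $V$ do the same for the second term. Thus $Q$ and $V$ are bounded in $C^2$. Differentiating (9) through the flow, and using $\mathbb E|X_h-X_{h-\tau}|\le C\sqrt\tau$, gives the first two costate bounds.

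The score formula gives $|\partial_\phi V(x)|\le C(1+|x|)$. Differentiate $V(y)=Q(y,\mu_\phi(y))$ in $y$ and $\phi$, writing the last term of (9) as $\gamma\int p_h^a(y,x)V(x)dx$. Lemma A.1 yields $|\partial_\phi\nabla V(y)|\le C(1+|y|)$, and (9) transfers this bound to $\partial_\phi\lambda$.

For the last claims, use $\rho(x)=\nu(x)+\gamma\int\rho(y)p_h^{\mu(y)}(y,x)dy$. Let $\bar\rho(x)$ be the $\rho$-mass of the unit ball at $x$. Since $p_h\ge c$ at distances up to $3$, we have $\rho(x')\ge c\bar\rho(x)$ whenever $|x'-x|\le2$. Chaining unit steps gives

$$\bar\rho(y)\le Ce^{C|x-y|}\rho(x).$$

Some unit ball at bounded distance from the origin has $\nu$-mass at least $c$, so $\rho(x)\ge ce^{-C|x|}$. Finally,

$$|\nabla\rho(x)|\le|\nabla\nu(x)|+C\int\rho(y)e^{-|x-y|^2/C}dy\le C\rho(x).\qquad\square$$

Put $\lambda_t=\lambda(\tau_t,X_t,A_t)$ and $\lambda_t^\bullet=\partial_a\lambda\,\psi(Y_t)+\partial_\phi\lambda$. Define

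$$\Lambda_F[\delta]=\beta^{-1}\mathbb E_FZ_\delta,\qquad Z_\delta=\dot\delta_\zeta\cdot\lambda_\zeta+\delta_\zeta\cdot(\lambda^\bullet_\zeta+\lambda_\zeta S_\zeta).\tag{10}$$

Let $P_F$ be the law of $(\zeta,X_{[0,\zeta]})$.

**Lemma A.3 (Expansion).** *Let $F,F'\in\mathfrak F$, $\delta=F'-F$, and $\mathsf e^2=\int(|\delta|^2+|\partial_a\delta|^2)d\pi_{F'}$. Then*

$$|\vartheta(F')-\vartheta(F)-\Lambda_F[\delta]|\le C\mathsf e^{3/2}.$$

*Every functional $Z$ of $(\zeta,X_{[0,\zeta]})$ satisfies*

$$|\mathbb E_{F'}Z-\mathbb E_FZ|\le\mathsf e\,\{\|Z\|_{L^2(P_F)}+\|Z\|_{L^2(P_{F'})}\}.\tag{11}$$

*The function $\bar\delta=|\delta|+|\partial_a\delta|$ has $L^2$ norm at most $C\mathsf e$ under both $\pi_F$ and $\pi_{F'}$.*

*Proof.* Girsanov's theorem gives

$$\int(\sqrt{dP_{F'}}-\sqrt{dP_F})^2\le D_{\rm KL}(P_{F'}\|P_F)=\tfrac12\int|\delta^b|^2d\pi_{F'}\le\mathsf e^2.$$

Cauchy–Schwarz yields (11). The triangle inequality and boundedness of $\bar\delta$ give the last claim.

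Apply Itô's formula under $F'$ to $e^{-\beta t}v_F(\tau_t,X_t,A_t)$, which is continuous at update times. For every $\phi$ near zero this gives

$$J_{h,F'}(\phi)-J_{h,F}(\phi)=\mathbb E_{F'}\int_0^\infty e^{-\beta t}\delta_t\cdot\lambda_t\,dt,\tag{12}$$

where $\lambda$ belongs to $F$. Let $S,S'$ be the scores of $F,F'$, regarded as functionals of the path, and let $W'$ be the driving noise under $F'$. Differentiating (12),

$$\beta\{\vartheta(F')-\vartheta(F)\}=\mathbb E_{F'}Z_\delta+\mathbb E_{F'}[\delta_\zeta\cdot\lambda_\zeta(S'_\zeta-S_\zeta)],$$

$$S'_\zeta-S_\zeta=\int_0^\zeta\dot\delta^b_t\cdot dW'_t-\int_0^\zeta\dot b_t\cdot\delta^b_t\,dt.$$

Under both laws, $\|\bar\delta_\zeta\|_{L^4}\le C\mathsf e^{1/2}$, and all factors multiplying $\bar\delta$ have bounded moments of every order. By Hölder's inequality and (8), $Z_\delta$ has $L^2$ norm at most $C\mathsf e^{1/2}$ under both laws, as does $S'_\zeta-S_\zeta$ under $P_{F'}$. Apply (11) to the first expectation and Cauchy–Schwarz to the second. □

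## B The Singular Part of the Gradient

We prove Theorem 4.1. The discounted occupation density of $(Y_t,X_t)$ is

$$\Pi(y,x)=\rho(y)\int_0^he^{-\beta\tau}p_\tau^{\mu(y)}(y,x)\,d\tau.$$

We use two Gaussian bounds for $u\in\mathbb R^d$:

$$\int_0^hk_\tau(u)d\tau\ge ce^{-C|u|-|u|^2/(2h)},\qquad\int_0^h\frac{k_\tau(u)}\tau d\tau\le Ce^{-|u|^2/(2h)}\quad(|u|\ge c).\tag{13}$$

For the first, restrict to $h-\tau\le h/(2+2|u|)$. For the second, note that $\tau^{-1-d/2}\exp\{-|u|^2(\tau^{-1}-h^{-1})/2\}$ is bounded when $|u|\ge c$.

**Coordinates near the diagonal.** Fix $x$, and let the columns of $N$ be an orthonormal basis of $\ker\partial\mu(x)$. Define

$$z=(w,z')=\big(\Gamma(x)^{-1/2}\{\mu(y)-\mu(x)\},\,N^\top(y-x)\big).$$

The Jacobian at $y=x$ is orthogonal, and the higher derivatives are bounded. Hence, for some $w_0$ independent of $x$, a local inverse $y(z)$ exists on $\mathcal Z=\{|w|<w_0,|z'|<w_0\}$ and has two bounded derivatives. After shrinking $w_0$,

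$$|y-x|^2=|z|^2+\Delta(z),\qquad|\Delta|\le\min\{C|z|^3,|z|^2/4\},\qquad|\nabla\Delta|\le C|z|^2.$$

Suppose an amplitude $M(\tau,z)$ satisfies $|M_0|+|\nabla_zM|\le L$ and $|M(\tau,0)-M_0|\le L\sqrt\tau$. We claim that $\mathcal R=Mk_\tau(y-x)-M_0k_\tau(z)$ obeys

$$|\mathcal R|\le CL\sqrt\tau\,k_{2\tau}(z),\qquad|\nabla_z\mathcal R|\le CL\,k_{2\tau}(z).\tag{14}$$

Indeed, $\mathcal R=k_\tau(z)\{Me^{-\Delta/(2\tau)}-M_0\}$. The braces are bounded by $CL(\sqrt\tau+|z|+|z|^3/\tau)e^{|z|^2/(8\tau)}$, and their gradient by $CL(1+|z|^2/\tau)e^{|z|^2/(8\tau)}$. Also $|\nabla k_\tau|=|z|k_\tau/\tau$. Any polynomial in $|z|/\sqrt\tau$ times $k_\tau(z)e^{|z|^2/(8\tau)}$ is at most $Ck_{2\tau}(z)$, which proves (14).

In these coordinates the density of $(\tau,z,x)$ is $\rho(x)\,j(\tau,z)\,k_\tau(y-x)$, where

$$j=e^{-\beta\tau}H(\tau,y,x,\mu(y))\,|\det\partial_zy|\,\rho(y)/\rho(x).$$

Lemmas A.1 and A.2 give $c\le j\le C$, $|\nabla_zj|\le C$, and $|j(\tau,0)-1|\le C\sqrt\tau$.

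**Proof of (a).** Points $y$ outside the chart satisfy $|y-x|\ge c$, so $\Pi(y,x)\le C\rho(x)e^{-|x-y|^2/C}$ there. Cover $\mathbb R^d$ by small balls centered on a lattice, each contained in the chart of its center. On each ball, the image of Lebesgue measure under $\mu$ has bounded density. Summing over the balls, these points contribute at most $C\rho(x)$ to $\pi(x,w)$.

Inside the chart, apply (14) with $M=j$ and integrate over $z'$ and $\tau$. Extending the $z'$ integral to the whole space costs $O(1)$. Therefore

$$\Big|\frac{\pi(x,w)}{\rho(x)}-G(w)\Big|\le C+C\int_0^h\sqrt\tau\,k_{2\tau}(w)\,d\tau.$$

The right side is $O(G(w))$. If $m\ge2$, then $G(w)\to\infty$ as $w\to0$, and splitting the integral at a small fixed time shows that it is $o(G(w))$. Finally, $jk_\tau(y-x)\ge ck_{\tau/2}(z)$ gives $\pi(x,w)\ge c\rho(x)G(w)$.

**Proof of (b).** The second term of $Z_\delta$ in (10) is represented by $\mathbb E[\lambda^\bullet_\zeta+\lambda_\zeta S_\zeta\mid X_\zeta,A_\zeta]$, which has bounded moments of every order. Split the first term using a smooth cutoff $\chi(|w|,|z'|)$, compactly supported in $\mathcal Z$ and equal to one on $\mathcal Z/2$. Regard $\chi$ as a function of $y$ that vanishes outside the chart.

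*Away from the diagonal.* With $\Xi=\partial\mu^\top\Gamma^{-1}\psi$, the chain rule gives

$$\partial_a\delta(x,\mu(y))\psi(y)=\partial_y[\delta(x,\mu(y))]\,\Xi(y).$$

In the part weighted by $1-\chi$, integrate by parts in $y$. The result is $\iint\delta(x,\mu(y))\cdot u(y,x)\,dy\,dx$, where $u$ is supported in $\{|x-y|\ge c\}$ and

$$|u|\le C(1+|y|)\rho(y)e^{C|x-y|}\int_0^h\frac{k_\tau(x-y)}\tau d\tau\le C(1+|y|)e^{C|x-y|}\Pi(y,x).$$

Here we used Lemmas A.1 and A.2, and then (13). Thus $u/\Pi$ has bounded moments of every order under $\Pi$. Its conditional expectation given $(x,\mu(y))$ is a second contribution to $\alpha^{\rm reg}$.

*Near the diagonal.* The part weighted by $\chi$ equals

$$\int\rho(x)\int_0^h\!\int_{\mathcal Z}\langle\partial_w\delta,M\rangle\,k_\tau(y-x)\,dz\,d\tau\,dx,\qquad M=\chi j\,\lambda(\tau,x,\mu(y))\psi(y)^\top\Gamma(x)^{-1/2}.$$

By Lemma A.2, (14) applies with $M_0=B(x)$ and $L=C(1+|x|)$. Integrate by parts in $w$, and then integrate over $z'$ and $\tau$, on which $\delta$ does not depend. On $\{|w|<w_0\}$, the resulting coefficient of $\delta$ is

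$$-\rho(x)B(x)\nabla G(w)+O\big(\rho(x)(1+|x|)G(w)\big).$$

The error includes the bounded cost of extending the $z'$ integral. By (a), this error divided by $\pi(x,w)$ is $O(1+|x|)$. It is the last contribution to $\alpha^{\rm reg}$. □

## C The Upper Bound

**Lemma C.1 (The weight).** *For $F\in\mathfrak F$, small $\varepsilon$, and $\|\delta\|_{C^s}\le2K$,*

$$\Big|\Lambda_F[\delta]-\int\alpha_F\cdot\delta\,d\pi_F\Big|\le C\varepsilon^{s+1},\qquad\int|\alpha_F^b|^2d\pi_F\le CI(\varepsilon).$$

*If $m\ge2$, the second bound improves to $\{\mathcal V(F)+o(1)\}I(\varepsilon)$, uniformly in $F$.*

*Proof.* Since $|\nabla G|\le C|w|^{1-m}$, its integral over $\{|w|<\varepsilon\}$ is $O(\varepsilon)$. Rescaling the polynomial projection to the unit ball gives $|\nabla^\varepsilon G|\le C\varepsilon^{1-m}$ on that set. There we also have $G\ge c\varepsilon^{2-m}$. Hence

$$|\nabla^\varepsilon G|/G\le C/\varepsilon,\qquad\int_{|w|<\varepsilon}|\nabla^\varepsilon G|^2/G\,dw\le C.$$

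On the small ball, $\nabla G-\nabla^\varepsilon G$ annihilates polynomials of degree less than $s$ and has $L^1$ norm $O(\varepsilon)$. Taylor expansion of $\delta$ in $w$, together with (3), gives the first bound for $\tilde\alpha_F$.

By Theorem 4.1, $\int|\tilde\alpha_F|^qd\pi\le C\varepsilon^{-q}$. The truncation in (2) therefore costs at most $C\varepsilon^{-q+2(q-1)}$ in $L^1(\pi)$. Take $q=s+3$.

Radial symmetry shows that $\int_{\varepsilon<|w|<w_0}\nabla G\nabla G^\top/G\,dw$ is $I(\varepsilon)$ times the identity. Also $\mathcal V=\int|B^b|^2\rho\,dx$ in the Frobenius norm. Theorem 4.1(a) now gives the variance bounds, because $\alpha^{\rm reg}$ and the small ball contribute $O(1)$ in $L^2(\pi)$. □

**Lemma C.2 (Interpolation and continuity).** *In the notation of Lemma A.3, for every $0<\kappa'<\kappa:=(s-1)/(s+d)$,*

$$\mathsf e\le C\|\delta\|_{L^2(\pi_{F'})}^{\kappa'}.$$

*Along any sequence of pairs with $\mathsf e\to0$, we have $\|\rho_{F'}-\rho_F\|_{L^1}\to0$, $B_{F'}-B_F\to0$ locally uniformly, and $\mathcal V(F')-\mathcal V(F)\to0$.*

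*Proof.* The function $u(y,x)=\delta(x,\mu(y))$ is bounded in $C^s(\mathbb R^{2d})$, and $|\partial_a\delta|\le C|\partial_yu|$ because $\Gamma\succeq cI$. Let $\mathbb B$ be the unit ball at $(y,x)$. Taylor's theorem and equivalence of norms on polynomials give, for $0<t\le1$,

$$|u(y,x)|+t|\nabla u(y,x)|\le C\{t^{-d}\|u\|_{L^2(\mathbb B)}+t^s\}.$$

Optimizing over $t$ yields $|u|+|\nabla u|\le C\|u\|_{L^2(\mathbb B)}^\kappa$.

Take $\Pi$ under $F'$. Lemmas A.1 and A.2 and (13) give $\Pi(\mathbb B)\le Ce^{C|x-y|}\Pi(y,x)$. Near the diagonal this uses the integrability of $\int_0^hk_\tau d\tau$. By Jensen's inequality and Fubini,

$$\mathsf e^2\le C\Big(\int|u|^2e^{C|x-y|}\,d\Pi\Big)^\kappa.$$

Since $u$ is bounded and $x-y$ has all exponential moments, Hölder's inequality proves the first claim.

Applying (11) to $Z=\sum_{kh<\zeta}u_0(X_{kh})$ with $|u_0|\le1$ gives $\|\rho_{F'}-\rho_F\|_{L^1}\le C\mathsf e$. Next, $\Pi$ is uniformly bounded below on compact sets, so $u\to0$ locally uniformly. Identity (12), started at state $x$ with held action $\mu(y)$, then shows that $(Q_{F'}-Q_F)(x,\mu(y))\to0$ locally uniformly. The $C^2$ bound on $Q$ extends this to the $x$-gradient, and hence to $B$. Uniform moment bounds on $\rho$ give the claim for $\mathcal V$. □

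**Lemma C.3 (The preliminary fit).** *Let $\eta^2=n_0^{-s/(s+d)}$. Let $\mathcal N\subset\mathfrak F$ be a minimal $\eta$-net for the supremum norm on the ball of radius $C\log n$, with $C$ sufficiently large. For $\delta=F-\hat F$ and $\mathsf e^2=\int(|\delta|^2+|\partial_a\delta|^2)d\pi_F$,*

$$\sup_{F\in\mathfrak F}\mathbb E_F\,\mathsf e^4\le Cn^{-4/3}.$$

*Proof.* A ball of $C^s$ on the unit cube of $\mathbb R^D$ has supremum-norm entropy $O(\eta^{-D/s})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). As $d+m\le2d$, we obtain $\log|\mathcal N|\le C(\log n)^{2d}n_0\eta^2$. Write $\|\cdot\|$ for the $L^2(\pi_F)$ norm. Exponential tails provide $F_*\in\mathcal N$ with $\|F_*-F\|\le C\eta$.

On one episode, the criterion of a candidate $F'$ minus that of $F$ is

$$Z_{F'}=\mathcal Q-2\mathcal M,\qquad\mathcal Q=\int_0^\zeta|F'_t-F_t|^2dt,\qquad\mathcal M=\int_0^\zeta(F'_t-F_t)^b\cdot dW_t.$$

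Boundedness and the lack of memory of $\zeta$ give $\mathbb E\mathcal Q^2\le C\mathbb E\mathcal Q$. Since $\mathbb Ee^{\mathcal M/2-\mathcal Q/8}\le1$, Cauchy–Schwarz yields

$$\mathbb Ee^{-Z_{F'}/8}\le(\mathbb Ee^{-\mathcal Q/8})^{1/2}\le e^{-c\|F'-F\|^2}.$$

The last step uses $e^{-\mathcal Q/8}\le1-t\mathcal Q+t^2\mathcal Q^2/2$ for a small fixed $t$.

Let bars denote averages over the $n_0$ episodes. The variable

$$\Theta=|\mathcal N|^{-1}\sum_{F'\in\mathcal N}\exp\{n_0(c\|F'-F\|^2-\bar Z_{F'}/8)\}$$

has mean at most one. Because $\bar Z_{\hat F}\le\bar Z_{F_*}$,

$$c\|\hat F-F\|^2\le\bar Z_{F_*}/8+(\log|\mathcal N|+\log_+\Theta)/n_0.$$

Here $\mathbb E\bar Z_{F_*}^2\le C(\eta^4+\eta^2/n_0)$ and $\mathbb E\log_+^2\Theta\le C$. Hence $\mathbb E\|\delta\|^4\le n^{-2s/(s+d)+o(1)}$. Lemma C.2 and Jensen's inequality give $\mathbb E\mathsf e^4\le n^{-2\kappa's/(s+d)+o(1)}$. The condition $s\ge5d+3$ implies $s(s-1)/(s+d)^2>2/3$, so it suffices to take $\kappa'$ close to $\kappa$. □

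**Proof of Theorem 4.2.** Condition on $\hat F$ and put $\delta=F-\hat F$. Each correction term in Algorithm 1 equals

$$\int_0^\zeta\alpha^b_t\cdot dW_t+\int_0^\zeta\alpha_t\cdot\delta_t\,dt.$$

The conditional bias of $\hat\vartheta$ is therefore

$$\{\vartheta(\hat F)-\vartheta(F)+\Lambda_{\hat F}[\delta]\}+\Big\{\int\alpha\cdot\delta\,d\pi_{\hat F}-\Lambda_{\hat F}[\delta]\Big\}+\int\alpha\cdot\delta\,d(\pi_F-\pi_{\hat F}).$$

By Lemma A.3, Lemma C.1 and (11), these three terms are $O(\mathsf e^{3/2})$, $O(n^{-1/2})$ and $O(\varepsilon^{-2}\mathsf e^2)$. Since $\varepsilon^{-4}\le n^{1/3}$, Lemma C.3 bounds the expected squared bias by $C/n$.

By Itô's isometry, (8) and (11), the conditional $L^2$ norm of one correction term is at most

$$\Big(\int|\alpha^b|^2d\pi_{\hat F}\Big)^{1/2}+C\varepsilon^{-2}\mathsf e^{1/2},$$

and $\mathbb E[\varepsilon^{-4}\mathsf e]\le C$. Lemma C.1 now bounds the risk by $CI(\varepsilon)/n$. For $m\ge2$ it gives the bound $\{\mathbb E\mathcal V(\hat F)+o(1)\}I(\varepsilon)/(n-n_0)$.

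The functional $\mathcal V$ is bounded, so Lemmas C.2 and C.3 show that $\mathbb E\mathcal V(\hat F)-\mathcal V(F)\to0$ uniformly. Finally $n-n_0\sim\beta T$, and (4) gives $I(\varepsilon)\sim\ell_m(T)$ for $m\ge2$. □

## D Lower Bounds and Policy Optimization

We use the reference model $F_\circ=(0,c\tanh x_1)$, with $c$ small enough that $\|F_\circ\|_{C^s}<K$. Its value $v=V(x_1)$ does not depend on $\tau,a,\phi$, and $V'>0$. Thus $\mathcal V(F_\circ)>0$. If $\delta$ has only a first drift coordinate $\delta_1$, then (10) becomes

$$\Lambda_{F_\circ}[\delta]=\iint\rho(y)\,\tilde G(x-y)\,V'(x_1)\,\partial_a\delta_1(x,\mu(y))\psi(y)\,dx\,dy,\qquad\tilde G=\int_0^he^{-\beta\tau}k_\tau\,d\tau.\tag{15}$$

We also use the standard two-point bound. If two data laws have relative entropy at most $1/8$ and their targets differ by $\Delta$, then every estimator has risk at least $3\Delta^2/32$ under one of them (Anonymous, 2026, equation (111)).

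### D.1 Proof of Theorem 5.1

The case $m=1$ follows from Theorems 4.2 and 5.2(a). Let $m\ge2$ and $\varepsilon=n^{-1/(2s+2)}\log n$, so that $I:=I(\varepsilon)\sim\ell_m(T)$.

Choose a smooth radial cutoff $\chi_\varepsilon$ with values in $[0,1]$, supported in $\{\varepsilon<|w|<w_0\}$, equal to one on $\{2\varepsilon\le|w|\le w_0/2\}$, and satisfying $|\partial^j\chi_\varepsilon|\le C|w|^{-j}$. Fix a nonzero $\tilde B\in C_c^\infty(\mathbb R^d;\mathbb R^{d\times m})$ and set

$$\delta^b=-\chi_\varepsilon(w)\tilde B(x)\frac{\nabla G(w)}{G(w)},\qquad\delta^r=0,\qquad F^t=F+t\delta,\qquad|t|\le n^{-1/2}.$$

The expansions of $G$ in Section 4 give $|\partial^j\nabla\log G|\le C|w|^{-1-j}$. Hence $\|t\delta\|_{C^s}\le Cn^{-1/2}\varepsilon^{-s-1}\to0$, and these models are admissible in (6) for large $T$.

All of them have the same reward function, so the observed rewards add no information. By Girsanov's theorem, Theorem 4.1(a) and Lemma C.2, the Fisher information for $t$ is

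$$n\int|\delta^b|^2d\pi_{F^t}=nI\,\{\|\tilde B\|^2_{L^2(\rho_F)}+o(1)\}.$$

Lemma A.3 shows that $t\mapsto\vartheta(F^t)$ is differentiable, with derivative $\Lambda_{F^t}[\delta]$. In (3), the regular term is $O(\sqrt I)$ by Cauchy–Schwarz. Lemma C.2 therefore gives

$$\frac d{dt}\vartheta(F^t)=I\,\{\langle\tilde B,B_F^b\rangle_{L^2(\rho_F)}+o(1)\}.$$

Both expansions are uniform in $t$.

Give $t$ the squared-cosine prior on its interval, whose Fisher information is $O(n)=o(nI)$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by the squared prior mean of the target's derivative, divided by the sum of the mean data information and the prior information. This lower bound equals

$$\frac In\left\{\frac{\langle\tilde B,B_F^b\rangle_{L^2(\rho_F)}^2}{\|\tilde B\|_{L^2(\rho_F)}^2}+o(1)\right\}.$$

Let $T\to\infty$ and then take the supremum over $\tilde B$. Since such functions are dense in $L^2(\rho_F)$, we obtain (6). By Lemma C.2, the supremum of $\mathcal V$ over the open ball equals its supremum over $\mathfrak F$. Combining this with (5) proves the last claim. □

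### D.2 Proof of Theorem 5.2

**Part (a).** Choose $j$ with $\psi_j\not\equiv0$, and let $\delta_1(x,a)=u(x)\arctan a_j$ with $u\in C_c^\infty$. By (15),

$$\Lambda_{F_\circ}[\delta]=\int u\,V'\Big(\tilde G*\frac{\rho\psi_j}{1+\mu_j^2}\Big)dx.$$

The Fourier transform of $\tilde G$ is positive, so the convolution is not identically zero. Fix $u$ for which the integral is nonzero.

By Lemma A.3, the targets of $F_\circ$ and $F_\circ+t\delta$ differ by at least $ct$ for small $t>0$. Girsanov's theorem for stopped paths, as in Lemma D.9 of Anonymous (2026), bounds the relative entropy of any active learner's data by $t^2\|\delta\|_\infty^2T/2$. Take $t$ to be a small multiple of $T^{-1/2}$.

**Part (b).** Only the first coordinates matter, so we drop their subscript. Fix a smooth compactly supported function $\varphi$ with $\varphi(0)>0$ and small $C^{s+1}$ norm. Put

$$\Psi(x)=\varepsilon^{s+1}\varphi((x-a)/\varepsilon),\qquad\delta_1(x,a)=\Psi'(x).$$

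Then $F_\circ+\delta\in\mathfrak F$.

*Separation of the targets.* In one dimension, the distributional derivative $\tilde G''$ consists of a point mass of weight $-2$ at zero and a bounded function. Since $\partial_a\delta_1=-\Psi''$, two integrations by parts in (15) give

$$\Lambda_{F_\circ}[\delta]=2\varepsilon^{s+1}\varphi(0)\int V'\rho+O(\varepsilon^{s+2}).$$

The remainder in Lemma A.3 is $O(\varepsilon^{3(s-1)/2})=o(\varepsilon^{s+1})$, because $s>5$. The targets thus differ by at least $c\varepsilon^{s+1}$.

*Information in one cell.* Fix any starting state $y$ and action $a$. Under $F_\circ$, the Girsanov density of the perturbed cell is $1+\int_0^h\Psi'(X_t)dW_t+O_{L^2}(\varepsilon^{2s})$. The ratio of endpoint densities is its conditional expectation given $X_h=x$.

The expected occupation density of the Brownian bridge from $y$ to $x$ is

$$L(z)=\frac{\int_0^hk_\tau(z-y)k_{h-\tau}(x-z)d\tau}{k_h(x-y)}=\frac{\int_{|z-y|+|z-x|}^\infty k_h(u)\,du}{k_h(x-y)}.$$

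The two numerators agree because both have Laplace transform $(2p)^{-1}e^{-\sqrt{2p}(|z-y|+|z-x|)}$ in $h$. Consequently $L''$ consists of point masses of weight $-2$ at $x$ and at $y$, and a function bounded by $C(1+|x-y|)$. Itô's formula gives

$$\mathbb E\Big[\int_0^h\Psi'(X_t)dW_t\,\Big|\,X_h=x\Big]=\Psi(x)-\Psi(y)-\frac12\int\Psi''L=2\Psi(x)+O\big((1+|x-y|)\varepsilon^{s+2}\big).$$

Since $\Psi$ is supported on an interval of length $O(\varepsilon)$, the $\chi^2$ divergence of the endpoint laws is at most $C\varepsilon^{2s+3}$, uniformly in $(y,a)$.

Reward rates at endpoints are the same function of the state in both models. The chain rule therefore bounds the relative entropy of all the data by $C\varepsilon^{2s+3}T/h$. Taking $\varepsilon$ to be a small multiple of $T^{-1/(2s+3)}$ gives risk at least $c\varepsilon^{2s+2}$, as claimed. □

### D.3 Proof of Corollary 5.3

We follow the growing-batch argument of Anonymous (2026). Their Lemma B.3 states that, for a sufficiently small step $\eta$, a projected ascent step with gradient error $\Delta$ increases the return by at least $\eta|\mathcal G|^2/8-5\eta|\Delta|^2/4$.

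At step $k$, apply Algorithm 1 to each coordinate with fresh data of budget $T_k$. The constant in Theorem 4.2 is uniform over $\Phi$, so the expected return gaps satisfy

$$D_{k+1}\le\varrho D_k+C\ell_m(T_k)/T_k$$

for some $\varrho\in(0,1)$. Choose $T_k=T_0\varrho^{-k/2}$ with $T_0$ large. Summing the geometric series gives $D_{k+1}\le C\ell_m(T_k)/T_k$. The last affordable batch has $T_k\asymp T$. □

## E Proof of Theorem 6.1

**Moments of the hold error.** Standard SDE estimates give, in every $L^q$ and uniformly in $t$,

$$X_t-Y_t=O(\sqrt h),\qquad U_t=-\partial\mu(Y_t)\sigma(Y_t,A_t)(W_t-W_{t-\tau_t})+O(h).$$

Let $u(x,a)$ and its gradient have polynomial growth. Replacing $u(X_t,A_t)$ by $u(Y_t,A_t)$ costs $O(\sqrt h)$, and odd conditional moments of the Brownian increment vanish. Hence

$$\int u\,U\,d\pi=O(h),\qquad\int u\,U^{\otimes3}d\pi=O(h^2).\tag{16}$$

The discounted mean age is $h/2+O(h^2)$, so the same expansion gives

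$$h^{-1}\int\mathsf CUU^\top\mathsf C^\top d\pi=\tfrac12\int\mathsf C\Gamma_\sigma\mathsf C^\top d\pi+O(\sqrt h).\tag{17}$$

**The mean equation.** Write the expectation of (7) as $\mathsf Az-\mathsf b$. For $u=\theta^\top f$, Dynkin's formula applied to $u^2$ shows that the quadratic form of the value block is

$$\int u(\beta-\mathcal L^a)u\,d\pi=\frac12\int u^2d\nu+\frac\beta2\int u^2d\pi+\frac12\int|\sigma^\top\nabla u|^2d\pi\ge c|\theta|^2.$$

The slope block is (17). Both off-diagonal blocks are $O(\sqrt h)$ by (16). For small $h$, the symmetric part of $\mathsf A$ is therefore at least $2c_0I$, with $c_0>0$ determined by the class bounds. A Neumann expansion shows that the off-diagonal blocks of $\mathsf A^{-1}$ are also $O(\sqrt h)$.

At $z_*=(\theta_*,\sqrt h\,\omega_*)$, the bracket in (7) is a martingale increment minus $R\,dt$, where

$$R=q-g\cdot U=\tfrac12\partial_a^2q(x,\mu(x))[U,U]+O(|U|^3)$$

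with polynomially growing constants. By (16), the value and slope blocks of $\mathsf Az_*-\mathsf b$ are $O(h)$ and $O(h^{3/2})$. Thus the slope block of $z_\circ-z_*$, where $z_\circ=\mathsf A^{-1}\mathsf b$, is $O(h^{3/2})$. That is, $|\omega_\circ-\omega_*|\le Ch$.

**Sampling error.** Since $h^{-1/2}U_t$ has bounded moments, the coefficients of (7) have bounded second moments by (8) and Itô's isometry. Chebyshev's inequality bounds the rejection probability by $C/n$. On acceptance, $|\hat z-z_\circ|\le|\bar{\mathsf A}z_\circ-\bar{\mathsf b}|/c_0$. Therefore $\mathbb E|\hat z-z_\circ|^2\le C/n$, and

$$\mathbb E|\hat\omega-\omega_*|^2\le C\{(nh)^{-1}+h^2\}.$$

The average $\hat L$ is independent of $\hat\omega$, has bounded second moment, and has variance $O(1/n)$. Dynkin's formula, Taylor expansion in $a$, and (16) give

$$\mathbb E\hat L\omega_*=\int(\beta-\mathcal L^\mu)\dot V^0d\pi=J'(0)+\int(\mathcal L^a-\mathcal L^\mu)\dot V^0d\pi=J'(0)+O(h).$$

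This proves the upper bound.

**The lower bound.** Let $\varphi$ range over a fixed ball of $C^3(\mathbb R)$, and consider

$$dX_t=\{-X_t+\varphi(A_t-X_t)\}dt+dW_t,\qquad X_0=0,\qquad r=x,\qquad\mu_\phi(x)=x+\phi.$$

Here $V^0=x/(\beta+1)+\varphi(\phi)/\{\beta(\beta+1)\}$, the slope $g$ is constant, and $\Gamma_\sigma=1$. The features $f=(1,x)$ and $\mathsf C=1$ are exact.

The state is an Ornstein–Uhlenbeck process plus a bounded term, which gives the moment bounds. For $t\in[1,2]$ and every interval $\mathcal J$, Girsanov's theorem and Cauchy–Schwarz give $\mathbb P(X_t\in\mathcal J)\le C|\mathcal J|^{1/2}$. This gives coverage of $f$, so Assumption 6.1 holds.

Theorem D.10 of Anonymous (2026) concerns the same system with drift $-X_t+\varphi(A'_t)$. It states that every active learner with continuous observation has worst-case risk at least $cT^{-2/3}$ for $\varphi'(0)/\{\beta(\beta+1)\}$. The substitution $A'_t=A_t-X_t$ turns any learner for our family into one for theirs, with the same target. □

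## F Related Work and Methodological Connections

### F.1 Policy-gradient estimation

The closest work is Anonymous (2026). We take from it the physical-time budget, the exact-feature setting, the idea of pairing an action deviation with its own residual, and the guarded linear solve in Algorithm 2. That paper treats holding as a source of bias. Our results use it as the source of information.

Cheng et al. (2025) derive the continuous-time deterministic policy-gradient formula and learn from exploratory trajectories. Bo et al. (2026) learn a Hamiltonian gradient from perturbed controls, and Hernandez et al. (2026) analyze randomized policies. In discrete time, Kallus & Uehara (2020) obtain mean-squared error $O(n^{-4/7})$ for a deterministic target from a stochastic behavior policy. All of these methods obtain action variation by perturbation or randomization.

### F.2 Learning without external excitation

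The observation that intersample data can replace a test signal belongs to the output over-sampling literature (Sun et al., 2001; Sun & Sano, 2009), which treats linear plants of finite order. In continuous-time reinforcement learning, Basei et al. (2022) and Blanchet et al. (2026) obtain nearly logarithmic regret for parametric drifts when greedy policies are themselves informative. Theorems 4.1–5.2 assume no parametric form. We know of no earlier minimax rate for an unperturbed sample-and-hold controller in a nonparametric diffusion model.

### F.3 Average derivatives and irregular functionals

Moving a derivative onto the design density is the classical approach to average derivatives (Powell et al., 1989; Newey & Stoker, 1993). Correcting a preliminary fit with an approximate representer is also standard; see Hirshberg & Wager (2021). Khan & Tamer (2010) study other functionals whose efficiency bound is infinite. The bridge formula in Lemma A.1 is classical (Dacunha-Castelle & Florens-Zmirou, 1986), and the positivity of the value block in Appendix E is of the kind used by Kobeissi & Bach (2023).

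What is specific to the present problem is Theorem 4.1. For every admissible nonlinear model and policy, the design has the same leading singularity, the Brownian Green function in the action dimension. That singularity determines the three rates and the constants in Theorem 5.1.
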